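# One Extra Derivative Makes Additive Differential Equations Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer Kolmogorov–Arnold network on the derivatives of a scalar signal defines an additive equation, $x^{(n)}=\sum_{k<n}\varphi_k(x^{(k)})$. Although these equations contain no cross terms, we prove that they approximate arbitrary dynamics at an order that does not grow with the accuracy. Let $f$ be a $C^m$ vector field on a closed ball in $\mathbb R^d$, $d\ge2$, observed through one coordinate. There is an additive equation of order $d+1$ that, on a region of its phase space and in suitable smooth coordinates, consists of a fast clock and an arbitrarily small $C^m$ perturbation of $f$. Its solution $x$ is arbitrarily close to the observed coordinate. At most three edges are nonlinear, whatever the dimension, and they can be polynomials. For $C^1$ approximation the order $d+1$ is optimal, and without the clock no fixed order suffices. On finite time intervals and compact sets of initial states, any smooth observable of a smooth system is approximated together with its first $q$ derivatives at order $d+q+2$. These are existence results, with no bound on the size or degree of the edges.

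## 1 Introduction

Equation discovery requires a model class that is broad enough to contain the dynamics and simple enough to read. Sparse regression sets this balance with a library of candidate terms (Brunton et al., 2016). Kolmogorov–Arnold networks (KANs) use learned functions of one variable, called edges (Liu et al., 2025). Their expressive power is usually attributed to composition, since the superposition theorem of Kolmogorov (1957) needs two layers.

Slote and Fish (2026) apply a single KAN layer to the derivatives of a scalar observable. In its library-free mode, their Higher-Order-KANDy model is

$$x^{(n)}=\varphi_0(x)+\varphi_1(x')+\dots+\varphi_{n-1}(x^{(n-1)}).\tag{1}$$

They identify the main restriction of this mode. A product such as $x^2x'$, or the memory law of the Bouc–Wen oscillator, is not additive and has to be provided as a feature. The library therefore returns as soon as two variables interact.

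That restriction concerns exact representation at the native order. Their architecture, however, leaves the order free. We ask which dynamics (1) can approximate when the order is raised, and how many additional orders are needed.

**Related work.** Recurrent networks and networks of oscillators are universal approximators (Funahashi and Nakamura, 1993; Lanthaler et al., 2023). Extra states can also compensate for a restricted class of vector fields (Kidger, 2022). In these results the state dimension may grow with the accuracy. Universal differential equations have fixed order (Rubel, 1981; Couturier and Jacquet, 2016; Bournez and Pouly, 2017), but they approximate individual functions by individual solutions and are not of the form (1). Eichhorn et al. (1998) transform particular three-dimensional systems exactly into third-order scalar equations, allowing cross terms.

The results closest in spirit realize arbitrary dynamics inside a special class. This has been done for scalar parabolic equations (Poláčik, 1995), renormalized iterates of maps (Turaev, 2015), and potential wells (Tao, 2017). Each of these classes has a free function of several variables. We know of no earlier universality theorem for (1).

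Our proof borrows four ideas:

- Realizing a Taylor polynomial and then rescaling is the method of Poláčik (1995).
- One nonlinearity can serve as many neurons at different times, as in delay systems with external modulation (Appeltant et al., 2011; Stelzer et al., 2021).
- Time-dependent controls can steer an entire flow map (Agrachev and Sarychev, 2022).
- Large controls generate new directions through the Lie saturation technique of Jurdjevic and Kupka (1981).

**Our contribution.** We show that one extra order is enough. For $d\ge2$, every vector field on a ball in $\mathbb R^d$, observed through a coordinate, is simulated to any accuracy by an additive equation of order $d+1$ with at most three nonlinear edges (Theorem 1). The approximation is of the vector field and its derivatives, so it applies for all positive time on a trapping region (Corollary 2). The extra dimension is a clock that the equation generates itself. For $C^1$ approximation, no fixed increase in order can replace this clock (Theorem 3). The main new step makes an autonomous additive equation execute a prescribed sequence of feedback laws, with no delay line or external input.

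## 2 Methods

### 2.1 Additive equations and simulation

We regard (1) as a vector field on $\mathbb R^n$, with coordinates $(x,x',\dots,x^{(n-1)})$. Smooth means $C^\infty$, and $\mathbb T=\mathbb R/\mathbb Z$. The target is a system $\dot s=f(s)$ on a closed ball $B\subset\mathbb R^d$, with observed signal $s_1$. This includes every scalar law $x^{(d)}=F(x,\dots,x^{(d-1)})$, as well as systems whose hidden states are not derivatives of the signal.

**Definition.** A scalar equation of order $d+1$ *simulates $f$ to accuracy $\varepsilon$ in $C^m$* if there are $\omega\ge1/\varepsilon$ and a smooth embedding $\Gamma:B\times\mathbb T\to\mathbb R^{d+1}$ such that, in the coordinates $(s,\theta)$ given by $\Gamma$, the equation and its output read

$$\dot s=f(s)+E(s,\theta),\qquad \dot\theta=\omega\,\bigl(1+E_0(s,\theta)\bigr),\qquad x=s_1+E_1(s,\theta).\tag{2}$$

Here $E$, $E_0$ and $E_1$ must have $C^m(B\times\mathbb T)$ norm less than $\varepsilon$.

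The output is the solution $x$ itself, in the original units of time and amplitude. No decoder is applied to it.

### 2.2 The construction

**Carrier.** A rescaled copy $y$ of the velocity $x'$ runs along a fast periodic orbit. During one period $x$ hardly changes, and it acts on $y$ as a constant force. This force and the $d-1$ deviations transverse to the orbit store the state $s$.

**Addresses.** We deform the orbit so that derivatives of $y$ pause at a sequence of distinct values. The piece of an edge near the $j$th value then acts, up to a negligible error, only during the $j$th pause. One edge can thus hold many functions and apply them in turn.

**Return map.** Such sequences can give the return map any Taylor polynomial near that of the identity. We choose this polynomial so that, after magnification, each period performs one small step of $f$.

## 3 Results

### 3.1 Universality at order $d+1$

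**Theorem 1.** *Let $d\ge2$ and $m\ge0$, let $B\subset\mathbb R^d$ be a closed ball, and let $f\in C^m(B,\mathbb R^d)$. For every $\varepsilon>0$ there are a constant $a$ and polynomials $\varphi_1,\varphi_2,\varphi_d$ of one variable such that*

$$x^{(d+1)}=a\,x+\varphi_1(x')+\varphi_2(x'')+\varphi_d(x^{(d)})\tag{3}$$

*simulates $f$ to accuracy $\varepsilon$ in $C^m$. For $d=2$ the last two terms are a single edge.*

The proof occupies Notes S1–S4. Table 1 applies the theorem to nonadditive systems discussed by Slote and Fish.

| System, observed through $x$ | $d$ | Cross terms | Additive order | Norm |
|---|---|---|---|---|
| Unforced Duffing–van der Pol | 2 | $x^2x'$ | 3 | any $C^m$ |
| Lorenz | 3 | $xy$, $xz$ | 4 | any $C^m$ |
| Bouc–Wen | 3 | $\lvert\dot x\rvert z^3$, $\dot x\lvert z\rvert^3$ | 4 | $C^0$ |

*Table 1: Orders that suffice for every accuracy on any given ball.*

### 3.2 Trajectories, long-time dynamics, and derivatives

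**Corollary 2.** *Let $f$ be a locally Lipschitz vector field on $\mathbb R^d$, $d\ge2$, let $K$ be compact, and let $\varepsilon>0$.*

*(i) Suppose the solutions starting in $K$ exist on $[0,t_*]$. There is an equation (3), with initial data depending smoothly on $s(0)\in K$, such that $|x(t)-s_1(t)|<\varepsilon$ on $[0,t_*]$.*

*(ii) Suppose $f$ is $C^m$, $m\ge1$, and $K$ is a smooth domain on whose boundary $f$ points strictly inward. There is an equation (3) satisfying (2) for which $\Gamma(K\times\mathbb T)$ is forward invariant. An iterate of its return map to $\theta=0$ is $\varepsilon$-close in $C^m(K)$ to the time-one map of $f$.*

*(iii) In the setting of (i), let $f$ and $h:\mathbb R^d\to\mathbb R$ be smooth, and let $q\ge0$. There is an additive equation of order $d+q+2$, with initial data depending smoothly on $s(0)\in K$, such that*

$$\Bigl|x^{(k)}(t)-\frac{d^k}{dt^k}h(s(t))\Bigr|<\varepsilon\qquad(0\le k\le q,\ 0\le t\le t_*).$$

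By (ii), any property of the time-one map that survives small $C^m$ perturbations passes to an iterate of the additive return map. One example is the existence of a compact normally hyperbolic invariant manifold (Hirsch et al., 1977).

### 3.3 The clock is necessary

One could try to place the target directly on a $d$-dimensional invariant manifold of (1). The next result excludes this at every fixed order, even with all edges nonlinear and no condition on the output.

**Theorem 3.** *For all $d\ge2$ and $n\ge1$ there are a polynomial scalar law of order $d$, with vector field $f$, a closed ball $B$, and $\varepsilon>0$ with the following property. If $\|\tilde f-f\|_{C^1(B)}<\varepsilon$, then no $C^1$ immersion of $B$ carries the solutions of $\tilde f$ to solutions of an additive equation of order at most $n$ with $C^1$ edges.*

Taking $n=d$ shows that order $d$ is not universal in $C^1$, even up to a change of coordinates. In this sense the order in Theorem 1 is optimal for every $d\ge2$. Corollary 2 and Theorem 3 are proved in Note S5.

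## 4 Discussion

**Order in place of depth.** Kolmogorov's theorem produces interactions by composing two layers. Theorem 1 produces them with one layer, because the flow performs the composition over time. The number of nonlinear edges is independent of both the dimension and the accuracy.

**What a good fit establishes.** By Corollary 2, records of finite length and precision from a $d$-dimensional system cannot exclude all additive laws of order $d+1$. Agreement with trajectories is therefore not by itself evidence that the physics is additive. Reading edges as physical terms requires further information, such as the native order or bounds on the edges.

**Limitations.** The simulation is approximate and holds in the region $\Gamma(B\times\mathbb T)$. The edges are finely tuned, and we give no degree bound or training guarantee. At order $d+1$ the model's velocity contains a large fast oscillation, so a loss that matches pointwise derivatives would not select this model. Corollary 2(iii) matches derivatives at the cost of more orders. The lower bound concerns $C^1$ approximation and says nothing about the least order for $C^0$ tracking. We do not know whether a single nonlinear edge suffices, and we do not treat PDEs.

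## Use of Large Language Models

This manuscript, including its proofs, was produced by a language model.

## S1 The carrier and its addresses

Throughout Notes S1–S4, $d\ge2$ and $p=d-1$.

**Lemma S1.1 (Carrier).** *There are smooth functions $\psi_0,\psi_1$, an odd $T$-periodic solution $r$ of*

$$r^{(d)}=\psi_0(r)+\psi_1(r'),$$

*and a compact interval $J$, with the following properties.*

*(i) We have $r(t)=t$ on $[-2,2]$, $\psi_0=0$ on $[-2,2]$, and $\psi_1=0$ near $1$. In each period $r$ takes the value $-1$ exactly twice, both times with $r'\neq0$. If $d=2$ then $J=[-\frac12,\frac12]$, and otherwise $J\subset(0,1)$.*

*(ii) Write $\mathcal L\xi=\xi^{(d)}-\psi_0'(r)\xi-\psi_1'(r')\xi'$. Let $J$ be partitioned into intervals $J_1,\dots,J_M$, let $k_j\in\{1,p\}$, and let $\delta>0$. There are a smooth $T$-periodic $\rho$ and smooth $u_0,u_1$ with*

$$\mathcal L\rho=u_0(r)+u_1(r').\tag{S1}$$

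*Here $\rho=0$ near $t=-1$, $u_0$ has compact support in $(-1,1)$, and $u_1=0$ near $1$. The sets*

$$A_j=\{t\in[-1,T-1]:\ r^{(k_j)}(t)=r^{(k_j)}(0),\ \ \rho^{(k_j)}(t)=j\}$$

*satisfy $\sum_j|A_j\triangle J_j|<\delta$.*

*Proof.* Once $J$ is fixed, we use the same starting function for both parities of $d$. Choose closed intervals $J_j'\subset\operatorname{int}J_j$, and choose $\rho_0\in C_c^\infty(\operatorname{int}J)$ equal to $j\,t^{k_j}/k_j!$ on $J_j'$. The equation $\rho_0^{(k_j)}=j$ holds throughout $J_j'$, and at only finitely many points of each other $J_l'$. The gaps $J\setminus\bigcup J_j'$ can have arbitrarily small total length.

*Step 1: even $d$.* Let $\chi:\mathbb R\to[0,1]$ be smooth and even, vanishing exactly on $[-2,2]$ and equal to $1$ outside $(-3,3)$. Let $r$ solve

$$r''=-\chi(r)\,r/25,\qquad r(0)=0,\quad r'(0)=1.\tag{S2}$$

This solution is odd and periodic, and $r(T/2-t)=r(t)$. Both $r''$ and $r'^2$ are smooth functions of $r$. By induction every even derivative is too, so $r^{(d)}=\psi_0(r)$. Put $\psi_1=0$, and take any $J$ allowed by (i).

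Let $\rho$ be the periodic extension of $\rho_0(t)+\rho_0(T/2-t)$. On its support $\mathcal L\rho=\rho^{(d)}$, so (S1) holds with $u_0=\rho_0^{(d)}$ and $u_1=0$. On the reflected intervals $T/2-J_l'$ we have $r'=-1$. We also have $\rho^{(p)}\le0$ there, because $p$ is odd. These intervals therefore meet no $A_j$. Up to a finite set, $A_j\triangle J_j$ lies in the gaps and their reflections.

*Step 2: the carrier for odd $d$.* Choose a smooth, even, $T$-periodic function $v$ of mean zero, with $v=1$ on $[0,2]$, $v'<0$ on $(2,T/2)$, and $v''(T/2)>0$. Put $r(t)=\int_0^tv$. We use the following fact.

> (∗) Every smooth, even, $T$-periodic function that vanishes near $[-2,2]$ equals $\psi(v)$ for a smooth $\psi$ that vanishes near $1$.

Indeed, $v$ is a coordinate on $(2,T/2)$. Near $T/2$, a smooth function that is even about $T/2$ is a smooth function of $(t-T/2)^2$ (Whitney, 1943). Since $v''(T/2)\ne0$, that variable is in turn a smooth function of $v$.

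Near $[-2,2]$ the function $r$ is an odd diffeomorphism and $r^{(d)}$ is even. Choose an even $\psi_0$ with $\psi_0(r)=r^{(d)}$ there. Applying (∗) to $r^{(d)}-\psi_0(r)$ gives $\psi_1$. The assertions about $r$ in (i) follow because $r'$ vanishes only at the maximum and minimum of $r$.

*Step 3: addresses for odd $d$.* For $\vartheta\in C_c^\infty(-1,0)$, solve $\mathcal L\rho_1=\vartheta^{(d)}(r(t))$ with zero data at $t=-1$. Then $\rho_1=\vartheta$ on $[-1,2]$. The data at $T-1$ depend linearly on $\vartheta$ and lie in $\mathbb R^d$, so they vanish for some $\vartheta\ne0$.

For this choice $\rho_1$ vanishes near both ends of $[-1,T-1]$ and extends periodically. There is an interval on which neither $\vartheta'$ nor $\vartheta^{(p)}$ vanishes. Fix $J\subset(0,1)$ with $-J$ inside that interval.

Let $\rho_2$ be the periodic extension of $\rho_0(t)-\rho_0(-t)$. Set $u_0=\rho_2^{(d)}$ on $[-1,1]$ and $u_0=0$ elsewhere. This function is even, so (∗) applies to $\mathcal L\rho_2-u_0(r)$. Hence $\rho=\rho_2+\Lambda\rho_1$ satisfies an equation of the form (S1) for every $\Lambda\in\mathbb R$, and $\rho=\rho_0$ on $J$.

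Outside $J$, the equation $\rho^{(k_j)}(t)=j$ forces $\rho_1^{(k_j)}(t)\ne0$. The sets $A_j\setminus J$ for different $\Lambda$ are therefore disjoint. They are null for all but countably many $\Lambda$. Choosing $\Lambda$ outside these exceptions proves (ii). ∎

## S2 Feedback programs and their Taylor polynomials

A *program* consists of a partition of $J$ into intervals $J_j$, types $k_j\in\{1,p\}$, and polynomials $g_j$. It is *linear* if every $g_j$ is a multiple of the identity. Given $(c,e)\in\mathbb R\times\mathbb R^p$, solve

$$\mathcal L\xi=c+\sum_j\mathbf 1_{J_j}(t)\,g_j(\xi^{(k_j)}),\qquad Z'=\xi,\tag{S3}$$

starting at $t=-1$ from $Z=\xi=0$ and $(\xi',\dots,\xi^{(p)})=e$. Where the solution exists, the *response* of the program is

$$\Pi(c,e)=(Z+\xi,\ \xi',\dots,\xi^{(p)})\big|_{t=T-1}.$$

Let $\mathcal J$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $N$. Write $j^N\Pi\in\mathcal J$ for the Taylor polynomial at the origin, including its constant term. Put $\Pi_*(c,e)=(0,e)$.

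**Proposition S2.1 (Control of the response).** *For every $N\ge1$ there is a family of programs, indexed by $\lambda$ in a closed ball $\mathbb B\subset\mathbb R^{\dim\mathcal J}$, with fixed partition and types and with each $g_j$ affine in $\lambda$, such that $\lambda\mapsto j^N\Pi_\lambda$ is an embedding whose image contains $\Pi_*$ in its interior.*

*Proof.* *Step 1: reduced coordinates.* Without feedback, (S3) has the periodic solution $(c,Z,\xi)=(0,r,r')$, which represents a shift of phase. For $t\in[-2,2]$ modulo $T$, the quotient by this solution has coordinates

$$c,\qquad \zeta=Z-r\xi,\qquad e_k=\xi^{(k)}\quad(1\le k\le p).$$

Initially $\zeta=0$, and the response is the final value of $(\zeta,e)$. On $J_j$ the equations are

$$c'=0,\qquad \zeta'=-te_1,\qquad e_k'=e_{k+1}\ \ (k<p),\qquad e_p'=c+g_j(e_{k_j}).\tag{S4}$$

The evolutions before and after $J$ induce elements of the connected group $\mathcal G$ of maps

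$$(c,\zeta,e)\longmapsto(c,\ \zeta+\beta_0c+\beta\cdot e,\ Me+\gamma c),\qquad\det M>0.$$

To see this, note that they preserve $c$ and that $Z$ does not feed back. The determinant is positive because the linear flow preserves orientation and the phase solution. Propagators of linear programs also belong to $\mathcal G$.

*Step 2: rich programs.* For a linear program, let $L(t)\in\mathcal G$ be the propagator from time $-1$. Let $\partial_p$ be the unit vector along $e_p$, and put

$$\ell_t=e_p\circ L(t),\qquad v_t=L(t)^{-1}\partial_p.$$

Thus $\ell_t$ is a linear form in $(c,e)$, and $v_t$ is a vector in $(\zeta,e)$-space. Call the program *rich* if, for each $0\le l\le N$, the maps $\ell_t^{\,l}v_t$ span the homogeneous polynomial maps of degree $l$. Here $t$ ranges over the interiors of the intervals of type $p$.

Add $\lambda e_p^{\,l}$ to the feedback on a subinterval $I$ of an interval of type $p$. By variation of constants, the derivative at $\lambda=0$ of the state at a later time $t_1$ is

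$$L(t_1)\int_I\ell_t^{\,l}\,v_t\,dt.$$

For a rich program we can choose exponents $l_i$ and short intervals $I_i$ so that these derivatives form a basis of $\mathcal J$. Give each its own parameter $\lambda_i$, refining the partition as needed. By the inverse function theorem, the Taylor polynomial of $(\zeta,e)(t_1)$ embeds a small parameter ball onto a neighborhood of its value at $\lambda=0$.

*Step 3: linear control for $d\ge3$.* Let $\mathcal S\subset\mathcal G$ consist of the elements that can be approximated by linear programs on arbitrarily short intervals, starting at any given point of $J$ other than its right endpoint. This is a closed semigroup. We show that $\mathcal S=\mathcal G$.

Put

$$\mathcal C=\{X:\exp(uX)\in\mathcal S\text{ for all }u\ge0\},\qquad\mathfrak h=\mathcal C\cap(-\mathcal C).$$

The Lie product formula shows that $\mathcal C$ is a convex cone. The space $\mathfrak h$ is the Lie algebra of the closed group $\mathcal H=\mathcal S\cap\mathcal S^{-1}$, and conjugation by $\mathcal H$ preserves $\mathcal C$. If $X\in\mathcal C$ generates a periodic flow, then $X\in\mathfrak h$.

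Let $E_{ij}$ be the matrix unit representing $e_i'=e_j$, and use the indices $c,\zeta$ in the same way. Large feedback over a short time gives $E_{p1},E_{pp}\in\mathfrak h$. With no feedback, the generator of (S4) is

$$A(t)=\sum_{k<p}E_{k,k+1}+E_{pc}-tE_{\zeta1}.$$

We use the following rule. Suppose $U_i\in\mathcal H$, $\tau_i\downarrow0$, and $\tau_iU_i^{-1}A(t)U_i\to b(t)X$ uniformly on $J$, with $b$ continuous and positive. Then $X\in\mathcal C$. Indeed, starting at $t_0$, apply $U_i$, run without feedback for time $u\tau_i/b(t_0)$, and apply $U_i^{-1}$. If the two outer operations are approximated closely and quickly enough for each $i$, the products tend to $\exp(uX)$.

*(a) The last row.* Suppose $E_{pk}\in\mathfrak h$ with $k\le p-2$. For $U=I+\Lambda E_{pk}$,

$$U^{-1}AU=A+\Lambda(E_{p-1,k}-E_{p,k+1}).$$

Letting $\Lambda\to\pm\infty$ puts $E_{p-1,k}-E_{p,k+1}$ in $\mathfrak h$. Its bracket with $E_{pp}$ gives $E_{p,k+1}\in\mathfrak h$. By induction $E_{pj}\in\mathfrak h$ for $1\le j\le p$.

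*(b) The other rows.* Let $1\le k<p$, and suppose $E_{ij}\in\mathfrak h$ for $k<i\le p$ and $1\le j\le p$. Let $U$ multiply $e_{k+1},\dots,e_p$ by $\Lambda\to\infty$. The rule gives $E_{k,k+1}\in\mathcal C$.

Then $E_{k,k+1}-E_{k+1,k}$ lies in $\mathcal C$ and generates a rotation. Hence $E_{k,k+1}\in\mathfrak h$. The brackets

$$[E_{k,k+1},E_{k+1,j}]=E_{kj}-\delta_{jk}E_{k+1,k+1}$$

give all of row $k$. Downward induction yields $GL^+(p)\subset\mathcal H$.

*(c) Input and output.* Let $U$ multiply all of $e$ by $\Lambda$. Letting $\Lambda\to0$ gives $E_{pc}\in\mathcal C$. Letting $\Lambda\to\infty$ gives $-E_{\zeta1}\in\mathcal C$, since $J\subset(0,1)$.

Because $p\ge2$, the group $GL^+(p)$ is transitive on nonzero vectors and on nonzero covectors. Conjugation therefore puts every $E_{ic}$ and $E_{\zeta j}$ in $\mathfrak h$. Finally, $[E_{\zeta1},E_{1c}]=E_{\zeta c}$.

Thus $\mathfrak h$ is the whole Lie algebra of $\mathcal G$, and $\mathcal S=\mathcal G$. It follows that any element of $\mathcal G$ can be approximated on any subinterval of $J$: use a short initial operation that also compensates for the remaining free evolution.

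*Step 4: conclusion for $d\ge3$.* As $L$ ranges over $\mathcal G$, the pair $(e_p\circ L,L^{-1}\partial_p)$ takes every value $(\ell,v)$ with $\ell(v)=1$. To construct $L$, take $\ell$ as its $e_p$ row. Choose the other $e$ rows to annihilate $v$, with positive determinant, and choose the $\zeta$ row to annihilate $v$ as well.

The maps $\ell^{\,l}v$ obtained in this way span all homogeneous maps of degree $l$. Indeed, a linear functional that vanishes on them vanishes whenever $\ell(v)>0$, by homogeneity. It then vanishes for all $(\ell,v)$, since it is polynomial in this pair. Powers of linear forms span the homogeneous polynomials, so the functional is zero.

Finitely many elements $L_i$ therefore suffice for all $l\le N$, and sufficiently close elements also suffice. By Step 3, a linear program on the first half of $J$ can bring $L(t)$ close to each $L_i$ in turn. After each visit, insert a short interval of type $p$ with zero feedback. The resulting program is rich. Apply Step 2 with $t_1$ the midpoint of $J$.

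With a linear program on the second half of $J$, the rest of the period acts by some $L'\in\mathcal G$. Composition with $L'$ is an affine automorphism of $\mathcal J$ that depends continuously on $L'$. The choice $L'=L(t_1)^{-1}$ would send the value at $\lambda=0$ to $\Pi_*$. By Step 3 we can make $L'$ close enough to this choice that $\Pi_*$ lies in the interior of the image.

*Step 5: the free response for $d=2$.* Here $e$ is scalar and rotations are unavailable, so we use the explicit carrier (S2). Without feedback,

$$H=r'\xi'-r''\xi-cr$$

is constant. On the linear segment of $r$ it equals $e-cr$, so $e$ returns to its initial value. Extend $\zeta$ by $\zeta=Z-r\xi/r'$ wherever $r'\ne0$. Then

$$\zeta'=-r(H+cr)/r'^2.$$

Two solutions with the same $(c,H)$ differ by a multiple of the phase solution and a constant in $Z$. Increments of $\zeta$ therefore depend only on $(c,H)$, even across turning points.

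If $c=0$, the symmetry $r(t+T/2)=-r(t)$ makes the increments over the two half-periods cancel. Now let $c=1$ and $H=0$. Where $|r|\le3$, equation (S2) gives $4/5\le r'^2\le1$. Each of the two passages through this range lowers $\zeta$ by at most

$$(5/4)^{3/2}\int_{-3}^3r^2\,dr<26.$$

On each of the two arcs with $|r|\ge3$ we may compute with the solution $\xi=25$. The increment there is $25(\Delta t-\Delta(r/r'))\ge150$. Hence the free response is $(\beta c,e)$ for some $\beta>0$.

*Step 6: conclusion for $d=2$.* Temporarily allow feedback $b(t)e$ with a smooth gain $b$. Step 2 applies without change. Let $Q$ be an odd increasing diffeomorphism of $J$, equal to the identity near $0$ and near the endpoints, and put $b=-Q''/Q'$. Then $e=(H+cQ)/Q'$ on $J$, where $H$ is the value before entering $J$. The response is

$$\Bigl(\Bigl[\beta+\int_Jt^2\,dt-\int_J\frac{tQ}{Q'}\,dt\Bigr]c,\ \ e\Bigr).$$

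The admissible $Q$ form a convex set. The last integral equals $\int_Jt^2\,dt$ at the identity. It becomes arbitrarily large when $Q'$ is small on a fixed interval where $t,Q\ge1/8$. By continuity, some $Q\ne\mathrm{id}$ has response exactly $\Pi_*$.

For this choice,

$$\ell_t=(H+cQ)/Q',\qquad v_t=Q'\,(\partial_e+W\partial_\zeta),\qquad W'=t/Q'.$$

Since $(c,H)$ are linear coordinates on the initial data, richness follows if the functions $Q^i$ and $WQ^i$, $i\ge0$, are linearly independent.

Suppose $P_1(Q)+WP_2(Q)=0$ for polynomials $P_1,P_2$. Near zero, $Q=t$ and $W=W(0)+t^2/2$. Thus $P_1(u)=-(W(0)+u^2/2)P_2(u)$ identically. If $P_2\ne0$, it follows that $W=W(0)+Q^2/2$ throughout $J$. Differentiation gives $QQ'^2=t$, which forces $Q=\mathrm{id}$. Hence $P_1=P_2=0$.

Step 2 now gives the required family, with a smooth gain. Replace $b$ by a step function close to it in $L^1$. This changes $\lambda\mapsto j^N\Pi_\lambda$ arbitrarily little in $C^1$, so the conclusion persists. ∎

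## S3 Executing a program with an autonomous equation

Consider the system

$$c'=\frac\kappa\nu\,(y-\bar y),\qquad y^{(d)}=\nu c+\Phi_0(y)+\Phi_1^\lambda(y')+\Phi_p^\lambda(y^{(p)}).\tag{S5}$$

On the section $\{y=-1,\ y'>0\}$ use coordinates $w=(c,e)$, where

$$(y',\dots,y^{(p)})=(1,0,\dots,0)+\nu e.$$

The first return has the form $w\mapsto(c+\kappa\zeta_+,e_+)$, where $\zeta_+=\nu^{-1}\int(y-\bar y)\,dt$ and the integral runs up to the return. Put $\Pi^{\lambda,\kappa}(w)=(\zeta_+,e_+)$.

**Proposition S3.1 (Autonomous realization).** *Let $N\ge1$ and $\delta_0>0$. There are constants $\nu>0$ and $\bar y$, smooth edges depending smoothly on $\lambda\in\mathbb B$, and a neighborhood $\mathcal U$ of $\Pi_*$ in $\mathcal J$, such that for all sufficiently small $|\kappa|$:*

*(i) the first return exists for $|w|\le1$, and both $\Pi^{\lambda,\kappa}$ and the return time are smooth in $(w,\lambda,\kappa)$;*

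*(ii) the return time is within $\delta_0$ of $T$;*

*(iii) every element of $\mathcal U$ equals $j^N\Pi^{\lambda,\kappa}$ for some $\lambda\in\mathbb B$.*

*Proof.* *Step 1: the edges.* Take the programs of Proposition S2.1. Their solutions starting at the origin stay in a compact set. Multiply the $g_j$ by a common smooth cutoff equal to $1$ on a sufficiently large interval. This makes them compactly supported without changing $j^N\Pi_\lambda$.

For a small $\delta>0$, take $\rho,u_0,u_1$ from Lemma S1.1. For a small $\sigma>0$, put

$$\nu=\sigma^{3/2},\qquad\bar y=\frac\sigma T\int_0^T\rho.$$

Define the edges by writing the second equation of (S5) as

$$y^{(d)}=\nu c+(\psi_0+\sigma u_0)(y)+(\psi_1+\sigma u_1)(y')+\nu\sum_jg_j\!\left(\frac{y^{(k_j)}-r^{(k_j)}(0)-\sigma j}{\nu}\right).$$

*Step 2: the limit equation.* Set $\kappa=0$, start on the section at $t=-1$, and substitute $y=r+\sigma\rho+\nu\xi$. The initial data for $\xi$ are those of (S3), because $\rho$ vanishes near $-1$. The terms of order one cancel by the carrier equation, and those of order $\sigma$ cancel by (S1). Taylor's formula gives

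$$\mathcal L\xi=c+\sum_jg_j\bigl(\xi^{(k_j)}+b_j(t)\bigr)+R_\sigma(t,\xi,\xi'),$$

where

$$b_j(t)=\frac{r^{(k_j)}(t)-r^{(k_j)}(0)+\sigma\,(\rho^{(k_j)}(t)-j)}{\sigma^{3/2}}.$$

On compact sets, $R_\sigma$ and each of its derivatives in $(\xi,\xi')$ are $O(\sigma^{1/2})$.

We have $b_j=0$ on $A_j$. For each $t\notin A_j$, $|b_j(t)|\to\infty$ as $\sigma\to0$. The functions $g_j$ have a common compact support and uniformly bounded derivatives. By dominated convergence, the right-hand side tends to

$$c+\sum_j\mathbf 1_{A_j}(t)\,g_j(\xi^{(k_j)}).$$

The convergence is in $L^1$ in time, with values in $C^{N+1}$ on compact sets of states, uniformly in $\lambda$. In the same norm, this limit differs from the right-hand side of (S3) by $O(\delta)$.

Apply Grönwall's inequality to the equations and to their variational equations through order $N$. It shows that the solution map at time $T-1$, including $Z=\int\xi$, is arbitrarily $C^N$-close to that of (S3). This holds uniformly for $|w|\le1$ and $\lambda\in\mathbb B$, provided first $\delta$ and then $\sigma$ are small.

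*Step 3: return to the section.* At time $T-1$ we have $y=-1+\nu\xi$. Since $r$ has mean zero, the accumulated value of $\nu^{-1}\int(y-\bar y)\,dt$ is $Z$.

Within distance $O(\nu)$ of the section point, all the edges vanish. For the terms involving $g_j$, this holds because their centers are at distance at least $\sigma\gg\nu$. The equation there is simply $y^{(d)}=\nu c$.

Moving forward or backward to the section takes time $\nu(-\xi+o(1))$. It changes $e$ by $O(\nu)$ and changes the normalized integral by $\xi+o(1)$. These estimates hold with all derivatives in the rescaled data. The crossing is the first return, by Lemma S1.1(i) and the $C^1$-closeness of $y$ to $r$.

Thus $\Pi^{\lambda,0}$ is arbitrarily $C^N$-close to $\Pi_\lambda$, and the return time is arbitrarily close to $T$. Once $\delta$ and $\sigma$ are fixed, smooth dependence and transversality extend these conclusions to small $|\kappa|$. This proves (i) and (ii).

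*Step 4: exact Taylor polynomials.* Write $F(\lambda)=j^N\Pi_\lambda$ and $F_\kappa(\lambda)=j^N\Pi^{\lambda,\kappa}$. The image of $F$ contains a closed ball of some radius $2\alpha$ about $\Pi_*$. This radius does not depend on $\delta,\sigma,\kappa$, so we may arrange $\|F_\kappa-F\|_\infty\le\alpha$.

For $\|P-\Pi_*\|\le\alpha$, the continuous map

$$Y\longmapsto P+Y-F_\kappa(F^{-1}(Y))$$

sends that ball into itself. By Brouwer's theorem it has a fixed point, which gives $\lambda$ with $F_\kappa(\lambda)=P$. This proves (iii). ∎

## S4 Proof of Theorem 1

Polynomials are dense in $C^m(B,\mathbb R^d)$, so we may assume that $f$ is a polynomial of degree at most $D$, with $D\ge1$. Apply Proposition S3.1 with $N=D+3$. Choose $\delta_0$ so small that

$$|T/T_*-1|\,\bigl(1+\|f\|_{C^m(B)}\bigr)<\varepsilon/2\qquad\text{whenever }|T_*-T|\le\delta_0.\tag{S6}$$

The family (S5) is now fixed. Below, $\eta\to0$, and every $O(\cdot)$ holds with any fixed number of derivatives on any fixed ball. The constants are uniform because $(\lambda,\kappa)$ ranges over a compact set.

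*Step 1: one period is one small step.* Put

$$\kappa=\eta^2,\qquad\tau=\eta^{D+2},\qquad\Delta=\tau T.$$

Write $f=(f_1,\hat f)$, and consider the polynomial map

$$w=(c,e)\longmapsto\Bigl(\frac{\Delta\eta}{\kappa}f_1(w/\eta),\ \ e+\Delta\eta\,\hat f(w/\eta)\Bigr).$$

Its coefficients differ from those of $\Pi_*$ by $O(\eta)$. For small $\eta$, it therefore equals $j^N\Pi^{\lambda,\kappa}$ for some $\lambda$. Fix such a $\lambda$.

In the section coordinates $s=w/\eta$, the Taylor remainder is $O(\eta^N)=O(\Delta\eta)$. The return map and return time are thus

$$S(s)=s+\Delta f(s)+O(\Delta\eta),\qquad\mathcal T(s)=T_*+O(\eta),\tag{S7}$$

where $T_*=\mathcal T(0)$ is within $\delta_0$ of $T$.

*Step 2: coordinates on the tube.* Let $\Psi(s,t)$ be the solution of (S5) that starts on the section at $s$. It satisfies

$$\Psi(s,t+\mathcal T(s))=\Psi(S(s),t).\tag{S8}$$

Let $\phi^t$ be the local flow of $f$. By (S7), $S^{-1}\circ\phi^\Delta=\mathrm{id}+R$ with $R=O(\Delta\eta)$. Choose a smooth function $\chi(\theta)$ equal to $0$ near $0$ and to $1$ near $1$. For $0\le\theta\le1$, define

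$$K_\theta=(\mathrm{id}+\chi(\theta)R)\circ\phi^{-\theta\Delta},$$

$$t(s,\theta)=\theta T_*+\chi(\theta)\bigl(\mathcal T(K_\theta s)-T_*\bigr),\qquad\Gamma(s,\theta)=\Psi\bigl(K_\theta s,\ t(s,\theta)\bigr).$$

Near $\theta=0$, this is $\Psi(\phi^{-\theta\Delta}s,\theta T_*)$. By (S8), near $\theta=1$ it is the same expression with $\theta-1$ in place of $\theta$. Hence $\Gamma$ is smooth on $B\times\mathbb T$.

Each $K_\theta$ is $C^1$-close to the identity and so is a diffeomorphism onto its image. With $k=K_\theta s$ held fixed, $t$ increases with positive derivative from $0$ to $\mathcal T(k)$. The map $\Psi$ is a local diffeomorphism by transversality. It is injective for $0\le t<\mathcal T(k)$ because $\mathcal T$ is the first return time. Therefore $\Gamma$ is an embedding.

Along a solution, $K_\theta s$ is constant between returns. Differentiating gives

$$\frac{ds}{d\theta}=\Delta\bigl(f(s)+O(\eta)\bigr),\qquad\frac{dt}{d\theta}=T_*+O(\eta).$$

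Now use $\tau t$ as the time variable, denote its derivative by a dot, and set $\omega=1/\Delta$. Then

$$\dot s=\frac T{T_*}f(s)+O(\eta),\qquad\dot\theta=\omega\Bigl(\frac T{T_*}+O(\eta)\Bigr).$$

By (S6), the first two requirements in (2) hold for small $\eta$, and so does $\omega\ge1/\varepsilon$.

*Step 3: the scalar equation.* Put $x=c/\eta$. Integrating the first equation of (S5) gives

$$x\circ\Gamma=(K_\theta s)_1+\frac{\kappa}{\nu\eta}\int_0^{t(s,\theta)}(y-\bar y)\,dt=s_1+O(\eta),$$

since $\nu$ is fixed and $\kappa=\eta^2$. This is the third requirement in (2).

Take derivatives of $x$ in the new time and derivatives of $y$ in the old time. Then

$$y=\bar y+\frac{\nu\eta\tau}{\kappa}\,x',\qquad y^{(k)}=\frac{\nu\eta\tau^{k+1}}{\kappa}\,x^{(k+1)}\quad(k\ge1).$$

This is an invertible affine change in each coordinate separately. It turns (S5) into (3), with $a=\kappa/\tau^{d+1}$ and smooth edges.

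Finally, keep $\Gamma$ fixed and approximate the edges in $C^m$ by polynomials, on compact intervals containing their arguments over $\Gamma(B\times\mathbb T)$. This changes $E$ and $E_0$ arbitrarily little and leaves $E_1$ unchanged. ∎

## S5 Consequences and the lower bound

*Proof of Corollary 2.* (i) Choose $B$ to contain a neighborhood of all the trajectories, and apply Theorem 1 with $m=0$. Start the additive equation at $\Gamma(s(0),0)$. Since $f$ is Lipschitz on $B$, Grönwall's inequality and (2) give the claim when the simulation is accurate enough.

(ii) For small $E$, the field $f+E$ still points inward on $\partial K$, which gives forward invariance. With $u=\theta/\omega$ as the independent variable,

$$\frac{ds}{du}=\frac{f+E}{1+E_0}.$$

As the simulation error tends to zero, the right-hand side tends to $f$ in $C^m(K)$, uniformly in $u$. The $\lfloor\omega\rfloor$th return is its solution map over an interval of length $\lfloor\omega\rfloor/\omega\to1$. Continuous dependence of solutions and their derivatives gives the claim.

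(iii) Let $L_f$ denote the Lie derivative. Add a first coordinate $u$ satisfying

$$\dot u=L_f^{q+1}h(s),\qquad u(0)=L_f^qh(s(0)).$$

By (i) in dimension $d+1$, a solution $X$ of an additive equation of order $d+2$ approximates $u(t)=\frac{d^q}{dt^q}h(s(t))$ uniformly. Substituting $X=x^{(q)}$ gives an additive equation of order $d+q+2$. Set $x^{(k)}(0)=L_f^kh(s(0))$ for $k<q$, and integrate the error estimate $q$ times. ∎

*Proof of Theorem 3.* Consider the law

$$x^{(d)}=A_0(x)+\sum_{k=1}^{d-1}A_k(x)\,x^{(k)}.$$

If $A_0(i)=0$, then $(i,0,\dots,0)$ is an equilibrium. Its characteristic polynomial is $z^d-\sum_{k\ge1}A_k(i)z^k-A_0'(i)$. By Hermite interpolation, choose polynomials $A_k$ so that, for $i=1,\dots,n$, this point is an equilibrium with eigenvalues

$$2i,\quad i,\quad\text{and}\quad-1,\dots,-(d-2),$$

the last list being empty when $d=2$. Let $B$ contain these equilibria in its interior.

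The eigenvalues at each equilibrium are simple and nonzero. Every $\tilde f$ sufficiently $C^1$-close to $f$ therefore has nearby equilibria with real eigenvalues $\alpha_i$ near $2i$ and $\beta_i$ near $i$. The matrix

$$(\alpha_i^k-\beta_i^k)_{1\le i,k\le n}\tag{S9}$$

is then invertible, because it is close to the rescaled Vandermonde matrix $((2^k-1)i^k)$.

Suppose an immersion carries $\tilde f$ into an additive equation of order $n'\le n$. It maps equilibria to equilibria. Differentiating the relation between the two flows shows that its injective derivative intertwines their linearizations. Hence $\alpha_i$ and $\beta_i$ are eigenvalues at a common equilibrium $(x_i,0,\dots,0)$ of the additive equation.

The characteristic polynomial at that equilibrium is $P(z)-\varphi_0'(x_i)$, where

$$P(z)=z^{n'}-\sum_{k=1}^{n'-1}\varphi_k'(0)\,z^k$$

does not depend on $i$. Thus $P(\alpha_i)=P(\beta_i)$ for every $i$. The coefficients of $P$ form a nonzero vector in the kernel of (S9), a contradiction. ∎
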